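# DP-RLSSGD: Reordering the Parameters to Smooth Private Gradients on Any Graph with a One-Dimensional FFT

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private Laplacian smoothing SGD (DP-LSSGD) flattens the parameters of a model into a vector and denoises each noisy gradient along that vector with a fast Fourier transform (FFT). We determine what flattening costs when the optimal model is smooth on an arbitrary weighted graph. Let $\gamma\le 1$ be the largest diagonal entry of the graph's own smoothing operator. Even in the best order of the coordinates, DP-LSSGD can lose a factor of order $\gamma^{-1/4}$ in excess risk. We construct, for every graph, a random order in which the square root of the same filter loses only $O(\log(2/\gamma))$, with no further dependence on the dimension. This is optimal in the worst case over all orders and all FFT filters. The upper bound comes from a discrete space-filling curve that exists on every graph. The lower bound comes from Littlewood's inequality for exponential sums.

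## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) adds Gaussian noise to all $d$ coordinates of the gradient, and its excess risk grows like $\sqrt d$ [2]. Wang, Gu, Boedihardjo, Barekat and Osher [1] proposed to multiply the noisy gradient by the Laplacian smoothing operator of [3]. Their method, DP-LSSGD, replaces $d$ by the trace of that operator. In exchange, the distance to the optimum is measured in a norm that penalizes differences between consecutive coordinates.

Which coordinates are consecutive is an accident of storage. The operator in [1] lives on a cycle, and even the two-dimensional signal used there as an illustration is first read out row by row. Yet the weights of a model may be indexed by pixels, voxels, or the nodes of a network, and it is on this graph that one expects them to be smooth. A cycle keeps only two neighbors of each coordinate. This suggests the following question:

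*How much utility must be lost by flattening? Can the parameters always be ordered so that a one-dimensional FFT does the work of Laplacian smoothing on the true graph?*

We show that they can, up to one logarithm, and that the logarithm is necessary. The resulting method is reordered Laplacian smoothing, or DP-RLSSGD.

### 1.1 Our Contributions

- We construct, on every weighted graph, random vertex orders along which the energy at lag $h$ grows like $h$ (Theorem 2). This is the rate of a random walk, although each vertex is visited exactly once. Control of consecutive vertices alone gives $h^2$.
- We prove that DP-RLSSGD attains the utility bound of graph smoothing up to a factor $O(\log(2/\gamma))$ whenever the diagonal of the graph's smoothing operator is roughly constant. A blockwise version does so on every graph, up to a logarithm to the power $3/2$ (Theorem 3).
- We prove matching lower bounds for a single FFT (Theorem 4). They concern the actual excess risk, and they hold even if the order, filter and step size are chosen with knowledge of the optimum.

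Table 1 summarizes the results. The numbers $\bar\gamma\le\gamma\le1$ are the mean and the maximum of the diagonal of the graph's smoothing operator. The noise level $\tau$ and the squared distance $D$ to the optimum are defined in Section 2.

**Table 1.** Excess risk for convex losses at equal privacy, in units of $\tau\sqrt{dD}$ and up to universal constants.

| Algorithm | Utility | Worst-case lower bound | Reference |
|---|---|---|---|
| DP-SGD | $1$ | | [2] |
| Smoothing on the graph itself | $\sqrt{\bar\gamma}$ | | argument of [1] |
| DP-LSSGD, best order | $\gamma^{1/4}$ | matching | Theorems 3, 4 |
| DP-RLSSGD | $\sqrt\gamma\,\log(2/\gamma)$ | matching, for every FFT filter | Theorems 3, 4 |
| Blockwise DP-RLSSGD | $\sqrt{\bar\gamma}\,\log^{3/2}(2/\bar\gamma)$ | | Theorem 3 |

### 1.2 Related Work

Laplacian smoothing was carried over to private federated learning in [4], and another Fourier filter for private gradients appears in [5]. Talwar, Thakurta and Zhang [6] adapt private mirror descent to the geometry of the constraint set. Our benchmark, smoothing on the graph itself, is a quadratic instance of mirror descent. We know of no earlier analysis of the utility lost by flattening.

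Replacing a graph by a path has a history in learning. Herbster, Lever and Pontil [7] and Madrid Padilla, Sharpnack, Scott and Tibshirani [8] use depth-first order, which at most doubles cuts and total variation. Cesa-Bianchi, Gentile, Vitale and Zappella [9] linearize a random spanning tree, which brings in effective resistances. These methods control consecutive entries. As noted in [8], the resulting denoising rate is that of a path and can be much slower than the rate on a grid. The lag-one case of our Theorem 2 also follows from known tools, namely a random spanning tree and a Hamiltonian cycle in its cube [10]. The new point is the linear growth at larger lags.

Orders of bounded $2$-variation appear in the Hölder traveling salesman problem. Badger, Naples and Vellis [11] give sufficient conditions in terms of flatness. Balogh and Züst [12] and Balka and Keleti [13] give conditions in terms of covering numbers. Our argument needs a bound by a majorizing-measure integral, in the spirit of [14], which we prove in Lemma 3.

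We also borrow a greedy clustering step from facility location [15], a test function of Nash-Williams type [16], and matrix multiplicative weights [17]. The lower bound uses the solution of Littlewood's conjecture [18, 19].

### 1.3 Notation

We write $[d]=\{1,\dots,d\}$ and $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$. The standard basis vectors are $\mathbf e_x$, and $\preceq$ is the semidefinite order. Graph Laplacians are positive semidefinite, which is the opposite of the sign convention in [1]. The symbol $\log$ has base two. The letters $c,C$ denote positive universal constants that may change from line to line.

### 1.4 Organization

Section 2 describes the algorithm, Section 3 states the guarantees, and Section 4 works out two examples. Section 5 concludes. Appendix A constructs the order, and Appendix B proves the remaining theorems.

## 2 Problem Setup and Algorithm

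### 2.1 Laplacian Smoothing on a Graph

We minimize $F(\mathbf w)=\frac1n\sum_{i=1}^nf_i(\mathbf w)$ over $\mathbb R^d$. Each $f_i$ is convex, $G$-Lipschitz, and determined by one private record. Let $\mathbf w^*$ be a minimizer. For a symmetric matrix $\mathbf B\succeq0$, called the *filter*, consider

$$\mathbf w^{k+1}=\mathbf w^k-\eta\,\mathbf B(\mathbf g^k+\mathbf n^k),\qquad \mathbf n^k\sim\mathcal N(0,T\tau^2\mathbf I),\qquad 0\le k<T. \tag{1}$$

Here $\mathbf g^k$ is the average subgradient at $\mathbf w^k$ over a uniformly sampled mini-batch. The output is a uniformly chosen iterate, so its expected excess risk is

$$\mathcal R=\frac1T\sum_{k=0}^{T-1}\mathbb E\big[F(\mathbf w^k)-F(\mathbf w^*)\big].$$

By convexity, our upper bounds also hold for the average of the iterates.

Fix a public graph on $[d]$ with nonnegative weights and Laplacian $\mathbf L$. For $\sigma\ge0$, put

$$\mathbf M=\mathbf I+\sigma\mathbf L,\qquad \gamma=\max_x(\mathbf M^{-1})_{xx},\qquad\bar\gamma=\frac1d\operatorname{Tr}\mathbf M^{-1}.$$

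Since $\mathbf M\mathbf 1=\mathbf 1$, we have $1/d\le\bar\gamma\le\gamma\le1$. On a vertex-transitive graph $\gamma=\bar\gamma$, and on the cycle both equal the constant $\gamma$ of [1]. Our smoothness assumption is

$$\|\mathbf w^0-\mathbf w^*\|_{\mathbf M}^2\le D \tag{2}$$

for a known $D$. With $\mathbf B=\mathbf M^{-1}$, the argument of [1], recalled in Lemma 5, gives $\mathcal R\le\tau\sqrt{2\bar\gamma dD}$. This is our benchmark.

### 2.2 DP-RLSSGD

An *order* is a bijection $p:\mathbb Z_d\to[d]$. Define its lag-$h$ Laplacian and its smoothing matrix by

$$\mathbf v^\top\mathbf L_{p,h}\mathbf v=\sum_{i\in\mathbb Z_d}\big(v_{p(i+h)}-v_{p(i)}\big)^2,\qquad \mathbf A_{s,p}=\mathbf I+s\mathbf L_{p,1}\quad(s\ge 0).$$

An *FFT filter* is a filter such that, for some order $p$, the entry $\mathbf B_{p(i),p(j)}$ depends only on $i-j$. DP-LSSGD uses the FFT filter $\mathbf A_{s,p}^{-1}$, with $p$ the storage order. We change the order and take a square root.

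**Algorithm 1 (DP-RLSSGD).**

1. Draw one order $p$ from Theorem 2 below, using $a_h=1/(\gamma h)$ for the powers of two $h\in[1,1/\gamma]$ and $a_h=0$ otherwise.
2. Run (1) with $\mathbf B=\mathbf A_{s,p}^{-1/2}$ and $s=\gamma^{-2}$.
3. Return a uniformly chosen iterate.

To apply $\mathbf B$, list the coordinates in the order $p$ and divide the $j$-th Fourier coefficient by $\sqrt{1+4s\sin^2(\pi j/d)}$. An iteration therefore costs the same as one of DP-LSSGD. The graph is not needed after the first step.

## 3 Main Theory

**Definition 1 ($(\epsilon,\delta)$-DP).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one record.

**Theorem 1 (Privacy Guarantee).** *Suppose $\mathbf B$ is independent of the data. With full batches, $0<\epsilon\le2\ln(1/\delta)$ and $\tau=4G\sqrt{\ln(1/\delta)}/(n\epsilon)$, iteration (1) is $(\epsilon,\delta)$-DP, even if $\mathbf B$ is published.*

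This is standard. The filter is post-processing, so the usual composition bounds for mini-batches also apply unchanged. We therefore state utility in terms of $\tau$.

The next theorem is our main tool.

**Theorem 2 (Flattening).** *For every weighted graph, every $\sigma\ge0$, and every finitely supported sequence $a_1,a_2,\ldots\ge0$, there is a random order $p$ with*

$$\mathbb E\sum_{h\ge1}a_h\mathbf L_{p,h}\ \preceq\ C\gamma\Big(\sum_{h\ge1}h\,a_h\Big)\mathbf M.$$

*For $d\ge2$, one can take $p$ uniform on a list of $\lceil d\ln d\rceil$ orders. Each is computed from one matrix exponential and polynomially many further operations on real numbers.*

**Theorem 3 (Utility Guarantee).** *Assume (2) and $T\ge G^2/(\tau^2\bar\gamma d)$. With the step size of Lemma 5, the following hold on every weighted graph.*

1. *DP-RLSSGD satisfies $\mathcal R\le C\log(2/\gamma)\,\tau\sqrt{\gamma dD}$.*
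2. *DP-LSSGD with $s=1/\gamma$, in a suitable random order, satisfies $\mathcal R\le C\gamma^{-1/4}\,\tau\sqrt{\gamma dD}$.*
3. *The coordinates can be split into at most $\log(2/\bar\gamma)$ blocks so that one reordered square-root filter per block gives $\mathcal R\le C\log^{3/2}(2/\bar\gamma)\,\tau\sqrt{\bar\gamma dD}$.*

*The blocks and the distributions of the orders depend only on $\mathbf M$.*

The first two bounds are sharp in the worst case.

**Theorem 4 (Utility Lower Bounds).** *Let $T\ge2$, $0<\tau\le G/(6d)$ and $\mathbf w^0=0$. Take $f_i(\mathbf w)=G\|\mathbf w-\mathbf w^*\|_2$ for all $i$, and set $D=\|\mathbf w^*\|_{\mathbf M}^2$.*

1. *For every graph and every $\sigma$ there is a $\mathbf w^*\ne0$ for which every FFT filter and step size give $\mathcal R\ge\frac1{15}\tau\sqrt{\gamma dD}$.*
2. *For every integer $m\ge2$ and prime $d>m^m$, there are a graph with $\gamma=2/(m+1)\le2\bar\gamma$ at $\sigma=1$ and a $\mathbf w^*\neq0$ for which every FFT filter and step size give*
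$$\mathcal R\ge c\log(2/\gamma)\,\tau\sqrt{\gamma dD}.$$
3. *On the same instance, suppose that $\tau$ is below a positive threshold depending only on $m$, $d$ and $G$. Then every filter $\mathbf A_{s,p}^{-1}$ and step size give*
$$\mathcal R\ge c\,\gamma^{-1/4}\,\tau\sqrt{\gamma dD}.$$

**Remark 1.** The instances do not depend on the filter, so the lower bounds also hold for random orders. Part 1 shows that the maximum $\gamma$, rather than the mean $\bar\gamma$, governs a single FFT. In this range of $\tau$, DP-RLSSGD is thus within $O(\log(2/\gamma))$ of the best FFT filter on each individual graph. The lower bounds concern iteration (1) with a constant step size and a uniformly chosen iterate.

**Remark 2.** For large $n$, no private algorithm can do much better than the blockwise method. For $\epsilon\le1$, $\delta=o(1/n)$ and $n\epsilon\ge\sqrt k$, linear $1$-Lipschitz losses on the unit ball of $\mathbb R^k$ force excess risk $\Omega(\sqrt k/(n\epsilon))$ [2]. Adding the distance to the ball to each loss removes the constraint.

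Let $\lambda_k$ be the $k$-th largest eigenvalue of $\mathbf M^{-1}$. The ellipsoid (2) contains a $k$-dimensional ball of radius $\sqrt{D\lambda_k}$. With $t=\max_kk\lambda_k$ we have $\bar\gamma d\le\sum_k\min(1,t/k)\le t(1+\ln(d/t))$, so $t\ge c\bar\gamma d/\log(2/\bar\gamma)$. Hence, for $n\epsilon\ge\sqrt d$, Theorem 3(3) is minimax optimal up to a factor $O\big(\log^2(2/\bar\gamma)\sqrt{\ln(1/\delta)}\big)$.

## 4 Examples

### 4.1 Images

Take the $N\times N$ torus with $d=N^2$ and $\sigma=N^2$. Then $\gamma d=\operatorname{Tr}\mathbf M^{-1}\asymp\log d$. In units of $\tau\sqrt D$, the guarantees are $d^{1/2}$ for DP-SGD, $(d\log d)^{1/4}$ for reordered DP-LSSGD, $\log^{3/2}d$ for DP-RLSSGD, and $\log^{1/2}d$ for the benchmark.

The order matters here. Let $\mathbf v=\mathbf w^0-\mathbf w^*$ equal $\cos(2\pi x/N)$ along every row, so that $\|\mathbf v\|_{\mathbf M}\asymp\|\mathbf v\|_2$. In row-major order, $\mathbf v$ is a pure tone of frequency $N$. If the frequency response of $\mathbf B\succ0$ is nonincreasing in the absolute frequency, then $\|\mathbf v\|_{\mathbf B^{-1}}^2\operatorname{Tr}\mathbf B\ge N\|\mathbf v\|_2^2$. For such filters in row-major order, the guarantee of Lemma 5 is therefore never better than order $d^{1/4}$.

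### 4.2 The Hypercube

The construction does not need low-dimensional geometry. On $\{0,1\}^k$ with $d=2^k$ and $\sigma=1$,

$$\gamma=2^{-k}\sum_{j=0}^k\binom kj\frac1{1+2j}\asymp\frac1{\log d}.$$

DP-RLSSGD is then within a factor $O(\log\log d)$ of the benchmark.

## 5 Conclusions

On graphs with $\gamma\asymp\bar\gamma$, the worst-case price of flattening is $\Theta(\gamma^{-1/4})$ for the filter of DP-LSSGD and $\Theta(\log(2/\gamma))$ for the best FFT filter. The square root of the original filter attains the latter.

These results are theoretical. The constants are large, the preprocessing is polynomial but far from linear, and we report no experiments. We do not know whether Theorem 2 holds for a single deterministic order.

## Appendix A. Proof of the Flattening Theorem

Call a symmetric matrix *grounded* if its off-diagonal entries are nonpositive and its row sums are at least $1$. We prove Theorem 2 for every grounded $\mathbf M$ and every $\gamma\ge\max_x(\mathbf M^{-1})_{xx}$.

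Add a vertex $o$, and put $V=[d]\cup\{o\}$ and $\mathbf e_o=0$. For distinct $x,y\in[d]$, define conductances $\kappa_{xy}=-\mathbf M_{xy}$ and $\kappa_{xo}=\kappa_{ox}=\sum_z\mathbf M_{xz}$. Then

$$\mathbf M=\sum_{\{x,y\}\subset V}\kappa_{xy}(\mathbf e_x-\mathbf e_y)(\mathbf e_x-\mathbf e_y)^\top\succeq\mathbf I. \tag{3}$$

For $f:V\to\mathbb R$ let $\mathcal E(f)=\sum_{\{x,y\}}\kappa_{xy}(f(x)-f(y))^2$. This equals $\|f|_{[d]}-f(o)\mathbf 1\|_{\mathbf M}^2$. By Cauchy–Schwarz, $(f(x)-f(o))^2\le\gamma\,\mathcal E(f)$, and therefore

$$(f(x)-f(y))^2\le4\gamma\,\mathcal E(f)\qquad(x,y\in V). \tag{4}$$

In a finite pseudometric space with distance $\rho$, write $\mathcal B(x,r)$ for closed balls and $\Delta$ for the diameter. The *$2$-variation* of a linear order $\prec$ is

$$\max_{x_1\prec x_2\prec\dots\prec x_k}\ \sum_{i<k}\rho(x_i,x_{i+1})^2,$$

where the maximum is over increasing sequences of any length.

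We first find an order of small $2$-variation for one given metric. We then combine such orders into a distribution that works for all vectors at once.

### A.1 Every Ball Carries Energy

For a metric $\rho$ on $V$, let

$$\mathcal E(\rho)=\sum_{\{x,y\}}\kappa_{xy}\rho(x,y)^2,\qquad\mu(x)=\sum_{y\neq x}\kappa_{xy}\rho(x,y)^2.$$

We regard $\mu$ as a measure. It is positive at every point, and $\mu(V)=2\mathcal E(\rho)$.

**Lemma 1.** *For every $x\in V$,*
$$\int_0^\Delta\frac{2r\,dr}{\mu(\mathcal B(x,r))}\le48\gamma.$$

*Proof.* Fix $k\ge1$. For $1\le j\le k$ let $r_j=2^{-j}\Delta$ and $\theta_j=r_j/\mu(\mathcal B(x,r_j))$, and put $\Sigma=\sum_jr_j\theta_j$. Let $\phi$ be the continuous function with $\phi(0)=0$, slope $\theta_j$ on $(r_j/2,r_j)$, and slope zero elsewhere. Put $f(y)=\phi(\rho(x,y))$. Some $y$ has $\rho(x,y)\ge\Delta/2$, and for this point $f(y)-f(x)=\Sigma/2$.

Suppose $\rho(x,u)\le\rho(x,v)$. The slope $\theta_j$ occurs between these two radii only if $u\in\mathcal B(x,r_j)$. Thus

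$$(f(u)-f(v))^2\le\rho(u,v)^2\sum_j\theta_j^2\,\mathbb 1\{u\in\mathcal B(x,r_j)\}.$$

Multiplying by $\kappa_{uv}$ and summing gives $\mathcal E(f)\le\sum_j\theta_j^2\,\mu(\mathcal B(x,r_j))=\Sigma$. By (4), $\Sigma^2/4\le4\gamma\Sigma$, so $\Sigma\le16\gamma$. The part of the integral over $[r_j,2r_j]$ is at most $3r_j\theta_j$. Let $k\to\infty$. ∎

### A.2 An Order of Bounded 2-Variation

**Lemma 2.** *Let $Y$ be a finite pseudometric space with positive weights of total at least $k>0$. Let $r(y)$ be the least $r\ge0$ for which $\mathcal B(y,r)$ has weight at least $k$. There is a map $g:Y\to Y$ with $\rho(y,g(y))\le2r(y)$ whose nonempty fibers all have weight at least $k$.*

*Proof.* Scan the points by nondecreasing $r(y)$. Select $y$ unless an already selected point lies within distance $2r(y)$. Let $g(y)$ be a nearest selected point, so that $\rho(y,g(y))\le2r(y)$. Distinct selected points $y,y'$ satisfy $\rho(y,y')>2\max\{r(y),r(y')\}$. Hence, for selected $y$, every point of $\mathcal B(y,r(y))$ is strictly closer to $y$ than to any other selected point. ∎

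**Lemma 3.** *Let $X$ be a pseudometric space with $N\ge2$ points, and suppose that*

$$\int_0^\Delta\frac{2r\,dr}{|\mathcal B(x,r)|}\le\Lambda\qquad\text{for all }x\in X.$$

*Then $X$ has an order of $2$-variation at most $CN\Lambda$, computable in polynomially many operations.*

*Proof.* Let $K=64$, and let $J\ge0$ be the largest integer with $2K^J\le N$. For $1\le j\le J$, let $r_j(x)$ be the least $r\ge 0$ with $|\mathcal B(x,r)|\ge2K^j$. The hypothesis gives $\Delta^2\le N\Lambda$ and

$$\sum_{j=1}^JK^{-j}r_j(x)^2=\int_0^\Delta2r\sum_{j:\ 2K^j>|\mathcal B(x,r)|}K^{-j}\,dr\le3\Lambda. \tag{5}$$

*Step 1: a hierarchy with prescribed sizes.* We build successively coarser partitions $\mathcal P_0,\dots,\mathcal P_J$ of $X$. Each cell $P\in\mathcal P_j$ will have size in $[K^j,3K^j]$ and a center $\operatorname{ctr}(P)\in X$, which need not lie in $P$. The cells of $\mathcal P_0$ are the points, each its own center.

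Given $\mathcal P_{j-1}$, apply Lemma 2 with $k=K^j$ to its cells, placed at their centers and weighted by their sizes. Split each fiber into groups by adding cells one at a time and closing a group once its size reaches $K^j$. Add any leftover cells to the last closed group. Each old cell has size at most $3K^{j-1}\le K^j$, so the groups have sizes in $[K^j,3K^j]$. They form $\mathcal P_j$. The center of a group is the center to which its fiber was mapped.

*Step 2: distances to the centers.* Let $u_j(x)$ be the distance from $x$ to the center of its cell in $\mathcal P_j$. Fix $j\geq1$, and let $\tilde r(x)$ be the radius that Lemma 2 assigned in Step 1 to the cell of $\mathcal P_{j-1}$ containing $x$. Then

$$u_j\le u_{j-1}+2\tilde r.$$

To estimate $\tilde r$, apply Lemma 2 to $X$ itself, with unit weights and $k=2K^j$. Call the resulting map $g$, and put $v=u_{j-1}+2r_j$. The level-$(j-1)$ center of any point $x$ lies within $v(x)$ of $g(x)$.

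Let $\bar v(x)$ be the root mean square of $v$ over the $g$-fiber containing $x$. By Markov's inequality, at least half of this fiber, and hence at least $K^j$ points $y$, satisfy $v(y)\le\sqrt2\,\bar v(x)$. The level-$(j-1)$ cells of these points have total size at least $K^j$. Their centers lie within $v(x)+\sqrt2\,\bar v(x)$ of the level-$(j-1)$ center of $x$. Thus $\tilde r\le v+\sqrt2\,\bar v$.

For $q\in\{2,\infty\}$ we have $\|\bar v\|_q\le\|v\|_q$, so $\|\tilde r\|_q\le\frac52\|v\|_q$. It follows that

$$\|u_j\|_q\le6\|u_{j-1}\|_q+10\|r_j\|_q.$$

Since $u_0=0$ and $\sqrt K=8$, iterating gives

$$K^{-j/2}\|u_j\|_q\le10\sum_{i=1}^j(3/4)^{j-i}K^{-i/2}\|r_i\|_q.$$

Now use (5), together with Young's convolution inequality when $q=2$. We obtain

$$\max_xu_j(x)^2\le CK^j\Lambda,\qquad\sum_{j=0}^JK^{-j}\sum_xu_j(x)^2\le CN\Lambda. \tag{6}$$

For a cell $P$ of level $j<J$, let $\ell(P)$ be the distance from its center to the center of its parent. Every $x\in P$ satisfies $\ell(P)\le u_j(x)+u_{j+1}(x)$. Square this and average over $x\in P$. Since $|P|\ge K^j$, (6) gives

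$$\sum_P\ell(P)^2\le CN\Lambda. \tag{7}$$

Here and below, $\sum_P$ runs over all cells of level less than $J$.

*Step 3: the order.* We arrange the children of each cell so that entering and leaving it are both cheap. Working upward, define numbers $\alpha(P)$ and $\beta(P)=\alpha(P)+\ell(P)$, starting from $\alpha=0$ at level $0$.

A cell $Q$ of positive level has at least $\lceil K/3\rceil=22$ children. Place the two children with the smallest values of $\beta$ first and last, and the others between them in any order. Let $\alpha(Q)$ be the larger of these two values. At least $21$ children have $\beta\ge\alpha(Q)$, so

$$\sum_P\beta(P)^2\le2\sum_P\alpha(P)^2+2\sum_P\ell(P)^2\le\frac2{21}\sum_P\beta(P)^2+2\sum_P\ell(P)^2.$$

By (7),

$$\sum_P\beta(P)^2\le CN\Lambda. \tag{8}$$

Order the cells of $\mathcal P_J$ arbitrarily. This defines a linear order on $X$ in which every cell is an interval. If $R$ is reached from $P$ by taking last children zero or more times, induction gives

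$$\rho(\operatorname{ctr}(R),\operatorname{ctr}(P))\le\alpha(P). \tag{9}$$

The same holds for first children.

*Step 4: the variation.* Let $x\prec y$ lie in the same cell of $\mathcal P_J$, and let $m(x,y)$ be the number of points strictly between them. Let $P\ni x$ and $P'\ni y$ be the distinct children of their smallest common cell.

Descend from $P$ through last children for as long as they contain $x$, and let $R\ni x$ be the final cell. If $R$ has level $0$, its center is $x$. If it has level $j\ge1$, its last child lies strictly between $x$ and $y$, so $m(x,y)\ge K^{j-1}$. In both cases (6) gives $\rho(x,\operatorname{ctr}(R))^2\le C\Lambda\,m(x,y)$. Treat $y$ in the same way, using first children. By (9) and the triangle inequality through the center of the common cell,

$$\rho(x,y)\le C\sqrt{\Lambda\,m(x,y)}+\beta(P)+\beta(P'). \tag{10}$$

Now take any increasing sequence. Over its consecutive pairs, the numbers $m(x,y)$ sum to at most $N$. Each cell is an interval, so it occurs at most once as $P$ and at most once as $P'$. By (8) and (10), pairs within a cell of $\mathcal P_J$ contribute at most $CN\Lambda$. There are fewer than $|\mathcal P_J|\le N/K^J<2K$ other pairs, and each contributes at most $\Delta^2\le N\Lambda$. ∎

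**Lemma 4.** *There is a universal constant $C_1$ such that every metric $\rho$ on $V$ admits an order $p$ of $[d]$ with*

$$\sum_{i\in\mathbb Z_d}\rho\big(p(i),p(i+h)\big)^2\le2C_1h\gamma\,\mathcal E(\rho)\qquad\text{for all }h\ge1.$$

*Proof.* Let $\bar\mu=\mu(V)/(d+1)$. Replace each $x\in V$ by $\lceil\mu(x)/\bar\mu\rceil\geq1$ copies at mutual distance zero. The new space has $N\le2(d+1)$ points, and a ball of measure $t$ now has at least $t/\bar\mu$ points. By Lemma 1, Lemma 3 applies with $\Lambda=48\gamma\bar\mu$, and $N\Lambda\le192\gamma\,\mathcal E(\rho)$.

Keep one copy of each $x\in[d]$. Deleting points does not increase $2$-variation, so we get an order $p(0)\prec\dots\prec p(d-1)$ of $2$-variation at most $C_1\gamma\,\mathcal E(\rho)$. The lag-$h$ pairs that do not wrap around the cycle form at most $h$ increasing sequences. At most $h$ pairs wrap around. Each sequence and each wrapping pair contributes at most the $2$-variation. ∎

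### A.3 From One Metric to All Vectors

*Proof of Theorem 2.* Let $Z=\sum_hha_h$. We may assume $Z>0$ and $d\ge2$. For an order $p$, put

$$\mathbf Y_p=\frac1{4\gamma dZ}\,\mathbf M^{-1/2}\Big(\sum_ha_h\mathbf L_{p,h}\Big)\mathbf M^{-1/2}.$$

Since $\|\mathbf e_x-\mathbf e_y\|_{\mathbf M^{-1}}^2\le4\gamma$, we have $\operatorname{Tr}\mathbf Y_p\le1$. Thus $0\preceq\mathbf Y_p\preceq\mathbf I$ and $e^{\mathbf Y_p}\preceq\mathbf I+2\mathbf Y_p$.

Start from $\mathbf S_0=0$. Given $\mathbf S_t$, define

$$\mathbf W=\mathbf M^{-1/2}e^{\mathbf S_t}\mathbf M^{-1/2},\qquad\rho(x,y)=\|\mathbf e_x-\mathbf e_y\|_{\mathbf W}.$$

This is a metric on $V$, and (3) gives $\mathcal E(\rho)=\operatorname{Tr}(\mathbf W\mathbf M)=\operatorname{Tr}e^{\mathbf S_t}$. Let $p_t$ be the order from Lemma 4, and set $\mathbf S_{t+1}=\mathbf S_t+\mathbf Y_{p_t}$. The left side in Lemma 4 is $\operatorname{Tr}(\mathbf W\mathbf L_{p_t,h})$, so

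$$\operatorname{Tr}(e^{\mathbf S_t}\mathbf Y_{p_t})\le\frac{C_1}{2d}\operatorname{Tr}e^{\mathbf S_t}.$$

The Golden–Thompson inequality states that $\operatorname{Tr}e^{\mathbf S+\mathbf Y}\le\operatorname{Tr}(e^{\mathbf S}e^{\mathbf Y})$ for symmetric matrices. It yields $\operatorname{Tr}e^{\mathbf S_{t+1}}\le(1+C_1/d)\operatorname{Tr}e^{\mathbf S_t}$. Hence $\mathbf S_t\preceq(\ln d+C_1t/d)\mathbf I$.

For $t=\lceil d\ln d\rceil$, the average of $\mathbf Y_{p_0},\dots,\mathbf Y_{p_{t-1}}$ is therefore at most $(1+C_1)\mathbf I/d$. This is the claim, with $C=4(1+C_1)$. ∎

## Appendix B. Proof of the Privacy and Utility Theorems

### B.1 Privacy Guarantee

*Proof of Theorem 1.* Each gradient has sensitivity $2G/n$. By the Gaussian mechanism, composition and post-processing, the algorithm is $\varrho$-zero-concentrated DP with $\varrho=2G^2/(n\tau)^2=\epsilon^2/(8\ln(1/\delta))$. This implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP [20]. The first parameter is at most $\epsilon/4+\epsilon/\sqrt2<\epsilon$. ∎

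### B.2 Utility Guarantee

The following is the standard estimate behind [1, Theorem 2].

**Lemma 5.** *Let $0\prec\mathbf B\preceq\mathbf I$ be drawn once, independently of the mini-batches and the noise. Suppose that $\mathbb E\|\mathbf w^0-\mathbf w^*\|_{\mathbf B^{-1}}^2\le D'$, that $\operatorname{Tr}\mathbf B\le t$, and that $T\ge G^2/(\tau^2t)$. Then $\eta=\sqrt{D'/(2t)}/(T\tau)$ gives $\mathcal R\le\tau\sqrt{2D't}$.*

*Proof.* Put $\Phi_k=\|\mathbf w^k-\mathbf w^*\|_{\mathbf B^{-1}}^2$. By (1),

$$\Phi_{k+1}=\Phi_k-2\eta\langle\mathbf g^k+\mathbf n^k,\mathbf w^k-\mathbf w^*\rangle+\eta^2\|\mathbf g^k+\mathbf n^k\|_{\mathbf B}^2.$$

Take expectations, use convexity, and sum over $k$. This gives

$$\mathcal R\le\frac{D'}{2\eta T}+\frac\eta2(G^2+T\tau^2t)\le\frac{D'}{2\eta T}+\eta T\tau^2t.$$

Substitute $\eta$. ∎

**Lemma 6.** *For every order $p$ on $d\geq1$ coordinates, every real $m\ge1$ and every $s>0$,*

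$$\mathbf A_{m^2,p}^{1/2}\preceq5\mathbf I+2\sum_{\substack{h=1,2,4,\dots\\h\le m}}\frac mh\mathbf L_{p,h},\qquad\operatorname{Tr}\mathbf A_{m^2,p}^{-1/2}\le1+\frac dm\log(2m),\qquad\operatorname{Tr}\mathbf A_{s,p}^{-1}\le1+\frac d{\sqrt s}.$$

*Proof.* All these matrices are diagonal in the Fourier basis of the order $p$. At frequency $\theta\in[-\pi,\pi]$, the eigenvalue of $\mathbf L_{p,h}$ is $4\sin^2(h\theta/2)$, and that of $\mathbf A_{m^2,p}^{1/2}$ is at most $1+m|\theta|$.

If $m|\theta|\le\pi$, the latter is less than $5$. Otherwise choose a power of two $h\ge1$ with $\pi/2<h|\theta|\le\pi$. Then $h<m$ and $4\sin^2(h\theta/2)\ge2$, so

$$m|\theta|\le\frac{\pi m}h\le2\,\frac mh\cdot4\sin^2(h\theta/2).$$

This proves the first bound.

For $|j|\le d/2$ we have $|\sin(\pi j/d)|\ge2|j|/d$. The two traces are therefore at most

$$1+2\int_0^{d/2}\min\Big\{1,\frac d{4mu}\Big\}du=1+\frac{d(1+\ln2m)}{2m},\qquad1+2\int_0^\infty\frac{du}{1+16su^2/d^2}=1+\frac{\pi d}{4\sqrt s},$$

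respectively. These imply the stated bounds. ∎

*Proof of Theorem 3.* In each part we apply Lemma 5 with some $t\ge\bar\gamma d$, so its condition on $T$ holds.

(1) The weights of Algorithm 1 satisfy $\gamma\sum_hha_h\le\log(2/\gamma)$. By Theorem 2, Lemma 6 with $m=1/\gamma$, and $\mathbf I\preceq\mathbf M$,

$$\mathbb E\,\mathbf B^{-1}\preceq C\log(2/\gamma)\,\mathbf M,\qquad\operatorname{Tr}\mathbf B\le1+\gamma d\log(2/\gamma). \tag{11}$$

The minimizer $\mathbf w^*$ does not depend on $p$, and $\gamma d\ge1$. So we may take $D'=CD\log(2/\gamma)$ and $t=2\gamma d\log(2/\gamma)$.

(2) Apply Theorem 2 with $a_1=1/\gamma$ and all other weights zero. Then $\mathbb E\,\mathbf A_{1/\gamma,p}\preceq C\mathbf M$. By Lemma 6 we may take $D'=CD$ and $t=2d\sqrt\gamma$.

(3) Write $\gamma_x=(\mathbf M^{-1})_{xx}$ and $H=\log(2/\bar\gamma)$. Define

$$U_0=\{x:\gamma_x\le2\bar\gamma\},\qquad U_j=\{x:2^j\bar\gamma<\gamma_x\le2^{j+1}\bar\gamma\}\quad(j\ge1).$$

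At most $H$ of these blocks are nonempty. The numbers $\gamma^{(j)}=\min\{1,2^{j+1}\bar\gamma\}$ satisfy $\gamma^{(j)}\ge\bar\gamma$ and $\sum_j\gamma^{(j)}|U_j|\le4\bar\gamma d$.

Let $\mathbf M_j$ be the Schur complement of $\mathbf M$ onto $U_j$. It is grounded. Indeed, eliminating one index $z$ can only decrease the off-diagonal entries, and it changes a row sum $\varsigma_x$ to $\varsigma_x-\mathbf M_{xz}\varsigma_z/\mathbf M_{zz}\ge\varsigma_x$. The inverse of $\mathbf M_j$ is a principal submatrix of $\mathbf M^{-1}$, so its diagonal is at most $\gamma^{(j)}$. Also $\|\mathbf v|_{U_j}\|_{\mathbf M_j}\le\|\mathbf v\|_{\mathbf M}$ for every $\mathbf v$.

Appendix A covers grounded matrices, so (11) applies to each $\mathbf M_j$ with $\gamma^{(j)}$ and $|U_j|$ in place of $\gamma$ and $d$. Let $\mathbf B$ be the direct sum of the resulting filters. Then $\mathbb E\|\mathbf v\|_{\mathbf B^{-1}}^2\le CH^2\|\mathbf v\|_{\mathbf M}^2$ and $\operatorname{Tr}\mathbf B\le H+4H\bar\gamma d$. Take $D'=CH^2D$ and $t=5H\bar\gamma d$. ∎

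### B.3 Utility Lower Bounds

We work in the setting of Theorem 4, using the subgradient $0$ at $\mathbf w^*$. The next lemma holds for any filter.

**Lemma 7.** *Let $\mathbf u_1,\dots,\mathbf u_d$ be a real orthonormal eigenbasis of $\mathbf B$, with eigenvalues $\lambda_j$. Put*

$$z_j=-\langle\mathbf u_j,\mathbf w^*\rangle,\quad t_j=\eta T\lambda_j,\quad\omega_j=\sqrt{z_j^2+t_j^2\tau^2},\quad\mathcal J=\{j:\omega_j>30\mathcal R/G\}.$$

*Then $t_j>0$ for $j\in\mathcal J$, and*

$$\mathcal R\ge\frac1{10}\sum_{j\in\mathcal J}\Big(\frac{z_j^2}{t_j}+t_j\tau^2\Big). \tag{12}$$

*Consequently $\mathcal R\ge\frac\tau{10}\sum_{j=1}^d|z_j|$.*

*Proof.* Let $\mathbf v^k=\mathbf w^k-\mathbf w^*$ and $z_j^k=\langle\mathbf u_j,\mathbf v^k\rangle$. Quotients by $\|\mathbf v^k\|_2$ are read as zero when $\mathbf v^k=0$. We have $\mathcal R=\sum_j\mathcal R_j$, where

$$\mathcal R_j=\frac GT\sum_{k<T}\mathbb E\frac{(z_j^k)^2}{\|\mathbf v^k\|_2}.$$

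Fix $j\in\mathcal J$ and drop it from $z,t,\omega$. The dynamics are

$$z^{k+1}=(1-\zeta_k)z^k+\xi_k,\qquad\zeta_k=\frac{tG}{T\|\mathbf v^k\|_2},$$

where $\xi_k\sim\mathcal N(0,t^2\tau^2/T)$ is independent of the past.

For all $\zeta\ge0$ and real $y$,

$$\cos((1-\zeta)y)\le\cos y+\zeta y^2.$$

For $\zeta\le2$ this holds because $\cos y+y^2/2$ is nondecreasing in $|y|$. For $\zeta>2$ it follows from $1-\cos y\le y^2/2$. With $q=\exp(-t^2\tau^2/(2T\omega^2))$, we get

$$\mathbb E\cos(z^{k+1}/\omega)\le q\,\mathbb E\cos(z^k/\omega)+\mathbb E[\zeta_k(z^k)^2]/\omega^2.$$

Iterate this, and use $\cos y\le e^{-y^2/2}$ for $|y|\le1$. For $T/2\le k<T$,

$$\mathbb E\cos(z^k/\omega)\le q^ke^{-z^2/(2\omega^2)}+\frac{t\mathcal R_j}{\omega^2}\le e^{-1/4}+\frac{t\mathcal R_j}{\omega^2}.$$

There are at least $T/3$ such indices $k$, so one of them has $\mathbb E\|\mathbf v^k\|_2\le3\mathcal R/G<\omega/10$. For this $k$, the inequality $\cos y\ge1-|y|$ gives $\mathbb E\cos(z^k/\omega)\ge0.9$. Since $e^{-1/4}<0.8$, we conclude that $t\mathcal R_j\ge\omega^2/10$. This proves $t>0$ and (12).

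Finally, $z_j^2/t_j+t_j\tau^2\ge2\tau|z_j|$ for $j\in\mathcal J$, while $|z_j|\le30\mathcal R/G$ for the other indices. Using $\tau\le G/(6d)$,

$$\mathcal R\ge\frac\tau5\Big(\sum_j|z_j|-\frac{30d\,\mathcal R}G\Big)\ge\frac\tau5\sum_j|z_j|-\mathcal R.\qquad∎$$

We use the following theorem of McGehee, Pigno and Smith [18] and Konyagin [19]. For any distinct integers $n_1,\dots,n_m$,

$$\int_0^1\Big|\sum_{l=1}^me^{2\pi\mathrm i n_lt}\Big|\,dt\ge c\log m. \tag{13}$$

*Proof of Theorem 4.* An FFT filter in the order $p$ is diagonal in the corresponding real basis of sines and cosines. Define

$$\mathcal W_p=\frac1d\sum_{j\in\mathbb Z_d}\Big|\sum_{l\in\mathbb Z_d}w^*_{p(l)}e^{2\pi\mathrm i jl/d}\Big|.$$

Pairing the frequencies $j$ and $-j$ shows that $\sum_j|z_j|\ge\sqrt{d/2}\,\mathcal W_p$. Lemma 7 and Fourier inversion give, respectively,

$$\mathcal R\ge\frac{\tau\sqrt d}{15}\,\mathcal W_p,\qquad\mathcal W_p\ge\max_x|w^*_x|. \tag{14}$$

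(1) Choose $x$ with $(\mathbf M^{-1})_{xx}=\gamma$, and let $\mathbf w^*=\mathbf M^{-1}\mathbf e_x$. Then $w^*_x=D=\gamma$, so (14) gives the claim.

(2) Partition $[d]$ into disjoint unit-weight cliques, all of size $m$ except possibly one of size between $m$ and $2m-1$. On a clique of size $k$, the diagonal of $(\mathbf I+\mathbf L)^{-1}$ is $2/(k+1)$. Thus $\gamma=2/(m+1)\le2\bar\gamma$. Let $\mathbf w^*$ be the indicator of a clique of size $m$. Then $D=m$ and $\gamma D\le2$. By (14), it suffices to prove $\mathcal W_p\ge c\log m$ for every $p$.

Let $x_1,\dots,x_m\in\mathbb Z_d$ be the positions of this clique in the order $p$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le u\le m^m$ such that every $ux_l/d$ is within $1/m$ of an integer. Choose integers $n_l\equiv ux_l\pmod d$ with $|n_l|\le d/m$. Since $d>m^m$ is prime, $u$ is invertible modulo $d$. The $n_l$ are therefore distinct, and

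$$\mathcal W_p=\frac1d\sum_{j=0}^{d-1}|\Psi(j/d)|,\qquad\Psi(t)=\sum_le^{2\pi\mathrm i n_lt}.$$

We have $|\Psi'|\le2\pi d$, so this Riemann sum differs from $\int_0^1|\Psi|$ by at most $2\pi$. By (13) and (14), $\mathcal W_p\ge\max\{1,c\log m-2\pi\}$. This is at least a universal positive multiple of $\log m$.

(3) Let $\mathbf B=\mathbf A_{s,p}^{-1}$. It suffices to show $\mathcal R\ge\frac15\tau\sqrt d\,m^{1/4}$, so we may assume $\mathcal R\le\tau\sqrt d\,m^{1/4}$. The cycle enters and leaves the clique at least once, so

$$\|\mathbf w^*\|_{\mathbf A_{s,p}}^2\ge m+2s\ge\max\Big\{\frac{1+4s}2,\ \sqrt{m(1+4s)}\Big\}.$$

The exact formula in [1, Proposition 1] gives $\operatorname{Tr}\mathbf B\ge d/\sqrt{1+4s}$.

There are finitely many orders, and the Fourier basis does not depend on $s$. The nonzero values $|z_j|$ are therefore bounded below in terms of $m$ and $d$. For small $\tau$, all their indices lie in $\mathcal J$, and (12) gives

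$$10\,\mathcal R\ge\frac{\|\mathbf w^*\|_{\mathbf A_{s,p}}^2}{\eta T}\ge\frac{1+4s}{2\eta T}.$$

Since $\lambda_j\ge1/(1+4s)$, every index $j$ then satisfies

$$\omega_j\ge\frac{\eta T\tau}{1+4s}\ge\frac\tau{20\mathcal R}\ge\frac1{20\sqrt d\,m^{1/4}}.$$

After decreasing the threshold on $\tau$ once more, independently of $s,p,\eta$ and $T$, the set $\mathcal J$ contains all indices. Now (12) yields

$$10\,\mathcal R\ge\frac{\|\mathbf w^*\|_{\mathbf A_{s,p}}^2}{\eta T}+\eta T\tau^2\operatorname{Tr}\mathbf B\ge2\tau\sqrt{\|\mathbf w^*\|_{\mathbf A_{s,p}}^2\operatorname{Tr}\mathbf B}\ge2\tau\sqrt d\,m^{1/4}.\qquad∎$$
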